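# One Stationary Policy for Every Horizon: Constant-Factor Bayes Optimality with Arbitrary Independent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes-optimal bandit policy depends on a horizon, and the Gittins policy depends on a discount factor. Qu, Namkoong, and Zeevi (2025) sought a stationary formulation that stays faithful to finite-horizon regret, and proposed minimizing squared regret. We show that stationarity is compatible with a much stronger form of faithfulness. For independent arms, a single stationary policy has Bayesian regret within an absolute constant factor of the optimum, at every horizon and from every belief. The number of arms, the priors, and the reward distributions are arbitrary. Neither Thompson Sampling nor the squared-regret-optimal policy has this property, even with two arms. Our policy is built from one-armed stopping problems. Its main ingredient is a clock that can be read from the belief: the cost of finding many arms that improve on the current leader.

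*Key words:* Multi-armed Bandit, Bayesian Regret, Stationary Policy, Competitive Analysis, Optimal Stopping, Thompson Sampling

## 1. Introduction

**Background and motivation.** A Bayesian bandit policy is *stationary* if its decisions depend only on the current posterior. Such a policy needs no horizon and can be started from any data set. The two classical examples are Thompson Sampling (Thompson 1933) and the Gittins index policy (Gittins 1979). The latter is optimal for one discount factor, but its undiscounted regret can grow linearly (Rothschild 1974).

Qu et al. (2025) asked for a stationary formulation that remains tied to the whole sequence of finite-horizon regrets $\mathcal R_T$, and called this *faithful stationarization*. They introduced the squared regret $\mathcal R^2=\mathbb E\sum_{t\ge0}r_t^2$, where $r_t$ is the conditional expected regret of round $t$. Its minimizer $Q^{\mathrm{R2}}$ is stationary and optimizes the bound $\mathcal R_T\le\sqrt{\mathcal R^2\,T}$. As they note, optimizing this bound need not optimize regret. The question behind their program is therefore how much regret a stationary policy must concede to a Bayes-optimal policy that knows $T$.

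The closest answer concerns a different loss. Sellke and Valiant (2026), proving a conjecture of Guha and Munagala (2014), showed that with independent arms Thompson Sampling makes at most twice the optimal expected number of *mistakes*. A mistake costs the same however small the gap, so their theorem does not bound regret. Goel et al. (2009) obtained a constant fraction of the optimal *reward* for all discount factors at once, a guarantee that permits linear regret. Regret bounds for Gittins-type policies are known for particular reward families when the policy uses the remaining or elapsed time (Lattimore 2016, Farias and Gutin 2022).

**Main contributions and overview of key ideas.** Let $\mathcal R_T^*(\pi)$ be the optimal $T$-round Bayesian regret from belief $\pi$. We construct a stationary policy $Q$ such that
$$
\mathcal R_T(Q;\pi)\le C\,\mathcal R^*_T(\pi)\qquad\text{for every }T\text{ and every }\pi\text{ with independent arms},
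$$
where $C$ is an absolute constant. There is no additive term, and we assume only that the mean rewards are integrable. We know of no earlier guarantee of this kind for arbitrary independent arms.

The construction has three parts.

- When few arms are likely to improve substantially on the leader, we explore in proportion to expected improvement. Any policy with small regret must make many of the same pulls.
- When many arms are likely to improve on it, the learner must decide how much to spend searching for a good enough arm. A policy with a clock can double its search budget, as in multislope ski rental (Lotker et al. 2012). We recover a clock from the belief: the budget at which a large fixed number of arms could be certified as better than the leader. Pulling one arm does not help certify the others, so exploration can turn this clock back only slowly. A suitable search moves it forward.
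- Once the clock exceeds the optimal policy's regret, that policy can afford to certify only a bounded effective number of arms. We sample from those arms.

Section 2 sets up the model, and Section 3 states the main result. Section 4 constructs the policy, Section 5 gives the steps of its analysis, and Section 6 contains the proofs.

## 2. Preliminaries

### 2.1. Bayesian bandits with independent arms

We use the observation model of Sellke and Valiant (2026), with finitely many arms $K\ge2$. Arm $i$ is a random pair
$$\xi_i=\big(\theta_i,(Y_{i,1},Y_{i,2},\dots)\big),\qquad \mathbb E|\theta_i|<\infty,$$
and $\xi_1,\dots,\xi_K$ are independent. The $j$th pull of arm $i$ reveals $Y_{i,j}$, which takes values in a standard Borel space. In the usual stochastic bandit, the $Y_{i,j}$ are conditionally iid rewards with mean $\theta_i$. We allow any dependence within an arm.

Write $\theta^*=\max_i\theta_i$, $\theta^*_{-i}=\max_{k\ne i}\theta_k$, and $\Delta_i=\theta^*-\theta_i$. Let $\theta_{(2)}$ be the second largest mean, counted with multiplicity. If policy $Q$ pulls arm $A_t$ in round $t$, then
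$$
\mathcal R_T(Q;\pi)=\mathbb E_\pi\sum_{t=0}^{T-1}\Delta_{A_t},\qquad \mathcal R_T^*(\pi)=\inf_{Q'}\mathcal R_T(Q';\pi).
$$
The infimum is over all policies, including those designed for $T$. Running a policy twice, and ignoring the first run during the second, gives $\mathcal R^*_{2T}\le2\mathcal R_T^*$ for conditionally iid observations. The proof of Theorem 1 verifies this inequality in the general model.

### 2.2. An MDP view

The belief $\pi_t$ is the conditional law of the means and the unread observations, given the history before round $t$. It remains a product over arms, and a pull changes only the factor of the pulled arm. In the usual bandit, it is determined by the posterior over reward distributions. A stationary policy maps a belief $\pi$ to a vector $q(\pi)$ of pulling probabilities.

For a function $f$ of the belief, $P_if$ denotes its expected value after one pull of arm $i$. We usually suppress the argument $\pi$. Define
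$$
\mu_i=\mathbb E_\pi\theta_i,\qquad g_i=\mathbb E_\pi\Delta_i,\qquad m=\min_i g_i=g_\ell,\qquad y=\mu_\ell+m/2,
$$
where the *leader* $\ell$ is the first arm attaining the minimum. Thus $y$ lies halfway between the leader's mean and $\mathbb E_\pi\theta^*$.

## 3. Faithful Stationarization

### 3.1. Competitiveness at every horizon

**Theorem 1 (Constant-factor optimality).** *Let $Q$ be the stationary policy of Algorithm 1. For every $K$, every belief $\pi$ with independent arms, and every $T\ge1$,*
$$\mathcal R_T(Q;\pi)\le C\,\mathcal R_T^*(\pi),\qquad C=2.2\times10^5 .$$

The constant is large and has not been optimized. The content of the theorem is that it depends on no feature of the problem.

**Corollary 1 (Every start and every discount).**

*(i) At every finite stopping time $\sigma$, the conditional regret of $Q$ over the next $T$ rounds is at most $C\mathcal R_T^*(\pi_\sigma)$.*

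*(ii) For all weights $\alpha_0\ge\alpha_1\ge\dots\ge0$, the value of $\mathbb E\sum_t\alpha_t\Delta_{A_t}$ under $Q$ is at most $C$ times its infimum over all policies.*

In particular, $Q$ competes with the Gittins policy in discounted regret for all discount factors simultaneously. Up to the factor $C$, it also inherits every Bayesian regret bound proved for any algorithm on independent arms. Examples are the bound $\sqrt{\mathcal R^2(Q^{\mathrm{R2}};\pi)\,T}$ of Qu et al. (2025) and the $O(\log^2T)$ bound of Lai (1987) for regular priors.

### 3.2. Thompson and Bellman

**Proposition 1 (Unbounded ratios).**

*(i) Over two independent arms, $\sup_{\pi,T}\mathcal R_T(Q^{\mathrm{TS}};\pi)/\mathcal R^*_T(\pi)=\infty$, where $Q^{\mathrm{TS}}$ is Thompson Sampling.*

*(ii) There is a prior on two independent arms with $\mathcal R_T(Q^{\mathrm{R2}};\pi)/\mathcal R_T^*(\pi)\ge\log(1+T/3)$ for all $T$.*

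*(iii) Every stationary policy that depends only on the posterior law of $(\theta_1,\dots,\theta_K)$ has worst-case ratio $\Omega(K/\log K)$ in the model of Section 2.*

Part (iii) separates regret from mistakes. To compete in regret, a policy must take into account how quickly each arm can be learned.

## 4. The Policy

### 4.1. Spending the leader's regret

If $m=0$, the policy pulls the leader. Otherwise it chooses weights $w_i\ge0$ with $\sum_iw_i\le1$. It assigns probability $w_im/g_i$ to arm $i$ and adds all remaining probability to the leader. Hence
$$
\sum_i q_ig_i\le2m. \tag{1}
$$
Randomizing in inverse proportion to cost is an idea from memoryless online algorithms (Raghavan and Snir 1994) and inverse gap weighting (Abe and Long 1999). The one-armed solution of Qu et al. (2025) has a similar form. Our task is to choose the weights.

For $v\in\mathbb R$, let
$$
M(v)=\sum_i\mathbb P_\pi(\theta_i>v),\qquad \phi(v)=\mathbb P_\pi(\theta_{(2)}<v),
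$$
$$
d_i(v)=\mathbb E_\pi(v-\theta_i)_+,\qquad s(v)=\min_i d_i(v).
$$
We call $d_i(v)$ the *shortfall* of arm $i$. For fixed $v$ and under any policy, $M$, $\phi$, and $d_i$ are martingales, and $s$ is a supermartingale. Let $a_i=\mathbb E_\pi(\theta_i-y)_+$ be the expected improvement over $y$ (Jones et al. 1998).

**Proposition 2 (Gaps and shortfalls).**

*(i) If $\phi(v)\le1/4$, then $d_i(v)\le4g_i/3$.*

*(ii) If $v\ge y$, then $d_i(v)\ge g_i/2\ge m/2$.*

*(iii) $\phi(v)\le2\exp\big(-\frac12\sum_i\mathbb P_\pi(\theta_i\ge v)\big)$.*

*(iv) $\sum_{i\ne\ell}a_i\le(1+M(y))\,m$.*

Fix $L=600$. A belief with $m>0$ is *sparse* if $M(y)<L$ and *crowded* otherwise. At sparse beliefs the weights are proportional to $a_i$. Crowded beliefs arise in many-armed and satisficing problems (Berry et al. 1997, Russo and Van Roy 2022), and they require the rest of this section.

### 4.2. Certifying an arm

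Fix a level $v$, a budget $B>0$, and a tolerance $\delta>0$. Let $d_{i,j}(v)$ be the shortfall of arm $i$ after $j$ further pulls. For $c\ge0$, define
$$
J_i(c)=\inf_\tau\ \mathbb E_\pi\Big[\frac1B\sum_{j=0}^{\tau-1}d_{i,j}(v)+\min\Big\{c,\frac{d_{i,\tau}(v)}{\delta}\Big\}\Big],
$$
where $\tau\ge0$ ranges over bounded stopping times of that arm's observations. A tester pays for each pull, and then either keeps the arm at price $d_{i,\tau}/\delta$ or discards it at price $c$. Put
$$
n_i(v,B,\delta)=1-J_i(1),\qquad N(v,B,\delta)=\sum_in_i(v,B,\delta),
$$
$$
\Psi(v,B,\delta)=J_1\circ J_2\circ\dots\circ J_K(8).
$$
Informally, $n_i$ is the chance of certifying that arm $i$ has shortfall at most $\delta$, at a cost of at most $B$ per success. So $N$ is an effective number of certifiable arms. The value $\Psi$ is the cost of testing arms in order until one is kept, with penalty $8$ if none is. This is a fixed-order relative of Weitzman's (1979) search problem.

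We also allow $\delta=0$. In that case $J_i$ is its increasing limit as $\delta\downarrow0$, and $\Psi$ is the same composition. By convention $N(v,B,0)=0$, $0/0=0$, and $x/0=\infty$ for $x>0$.

**Proposition 3 (One-armed problems).**

*(i) $J_i$ is concave, nondecreasing, and 1-Lipschitz in $c$, with $0\le J_i(c)\le c$. Moreover,*
$$J_i(c)=\min\{c,\ d_i(v)/\delta,\ d_i(v)/B+P_iJ_i(c)\}. \tag{2}$$

*(ii) $P_i\Psi\le\Psi$ and $P_iN\le N+d_i(v)/B$.*

*(iii) For $\delta>0$, $n_i$ is nonincreasing in $v$, nondecreasing in $B$ and $\delta$, and continuous in $\delta$. It tends to $1$ as $\delta\to\infty$.*

*(iv) If $N(v,B,\delta)\ge3$, then $\Psi(v,B,\delta)\le1$.*

### 4.3. A clock inside the belief

At a crowded belief, define
$$
\bar v=\sup\{v:\phi(v)\le\tfrac14\},\qquad \bar B=\sup\{B>0:N(\bar v,B,m/16)\le L\},
$$
$$
\bar n_i=\lim_{B\uparrow\bar B}n_i(\bar v,B,m/16).
$$
Since $\phi$ is left-continuous, $\phi(\bar v)\le1/4$. Also $\sum_i\bar n_i\le L$. The budget $\bar B$, which may be infinite, is the *clock*. Proposition 4 shows that it is positive.

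Finding a better leader tightens the tolerance and so tends to advance the clock. To organize this search, define two nonnegative penalties:
$$
F(v,B,\delta)=4\phi(v)+\frac{M(v)+N(v,B,\delta)}{L}+\frac{s(v)}{8\delta},
$$
$$
\hat F(v,B,\delta)=4\phi(v)+\frac{M(v)+N(v,B,\delta)}{L}+\frac{\Psi(v,B,\delta)}{8}.
$$
A small $F$ witnesses that the clock already reads at least $B$. A small $\hat F$ describes an affordable search that is likely to produce such a witness.

A *plan* is a tuple $p=(B,v,\delta,v',\delta')$. It pairs a witness at budget $B/2$ with a search at budget $B$, and has value
$$
h_p=B\big[1-F(v',B/2,\delta')-\hat F(v,B,\delta)\big].
$$
These values are defined at every belief. Let $H=\sup_ph_p$.

**Proposition 4 (Plans).** *At a crowded belief:*

*(i) $H\ge3m/5$.*

*(ii) Every plan with $h_p>0$ has $v>y$ and $B\le2\bar B$. In particular, $\bar B>0$ and $H\le2\bar B$.*

*(iii) If $\bar B<\infty$ and $h_p\ge H-m/L$, then some arm $j$ satisfies*
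$$P_j\Psi(v,B,\delta)\le\Psi(v,B,\delta)-d_j(v)/B. \tag{3}$$

**Algorithm 1.** At belief $\pi$:

1. If $m=0$, pull the leader.
2. If $\pi$ is sparse, set $w_\ell=0$ and $w_i=a_i/(2\sum_{k\ne\ell}a_k)$ for $i\ne\ell$, with $0/0=0$.
3. If $\pi$ is crowded, set $w_i=\bar n_i/(2L)$. If also $\bar B<\infty$, select a plan with $h_p\ge H-m/L$, take the first arm $j$ satisfying (3), and add $1/2$ to $w_j$.
4. In cases 2 and 3, give arm $i$ probability $w_im/g_i$ and add the remaining probability to the leader.

**Remark 1 (Decomposition).** The policy uses one-armed stopping problems and an optimization over five scalars. It solves no dynamic program on the joint belief space. We make no claim about its running time.

**Remark 2 (Measurability).** The supremum of a jointly Borel function over one argument is universally measurable. Where it is finite, it admits a universally measurable $\varepsilon$-maximizer (Bertsekas and Shreve 1978, Propositions 7.47 and 7.50). Applying this to $h_p/m$ fixes the selection in step 3.

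## 5. Regret Analysis

Fix $T$ and a deterministic *benchmark* policy that runs for $2T$ rounds, with regret $R^\circ$. Run it and $Q$ on the same $\xi_1,\dots,\xi_K$. A coupling through shared observation sequences is also used by Sellke and Valiant (2026). We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history of $Q$ before round $t$.

Label a pull of arm $i$ by $(i,j)$ if it follows $j$ earlier pulls of that arm. A benchmark pull is *outstanding* at time $t$ if $Q$ has not yet made it. For $t<T$, at least $T$ pulls are outstanding. Let $S_t$ be the set of arms with an outstanding pull, and put
$$
\beta_{i,t}=\mathbb E_t\big[\Delta_i\mathbf 1\{i\in S_t\}\big],\qquad e_t=\mathbb E_t\min_{i\in S_t}\Delta_i .
$$
With $D_{i,j}(v)=\mathbb E[(v-\theta_i)_+\mid Y_{i,1},\dots,Y_{i,j}]$, define
$$
X=\sum_{\text{benchmark pulls }(i,j)}D_{i,j}(\theta^*_{-i}),\qquad \gamma_t=\min\{x\ge0:\mathbb P_t(X>x)\le1/4\}.
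$$
Thus $X$ is a smoothed version of the benchmark's total regret, and $\gamma_t$ is its conditional upper quartile.

**Proposition 5 (What the benchmark pays).**
$$
\mathbb E\sum_{t<T}q_t\cdot\beta_t\le R^\circ,\qquad \mathbb E\sum_{t<T}e_t\le R^\circ,\qquad \mathbb E\max_{t<T}\gamma_t\le4R^\circ .
$$

By (1), it suffices to bound $\mathbb E\sum_{t<T}m_t$ by these three quantities. The next two propositions use the fact that the benchmark reaches an arm independently of that arm's unread observations. This is the principle behind decision-tree inequalities such as that of O'Donnell et al. (2005).

**Proposition 6 (Sparse rounds).** *If $t<T$ and $\pi_t$ is sparse, then $m_t\le4e_t+32(L+1)\,q_t\cdot\beta_t$.*

**Proposition 7 (Crowded rounds with a high clock).** *If $t<T$, $\pi_t$ is crowded, and $\bar B_t>8\gamma_t$, then $m_t\le64\gamma_t/T+20L\,q_t\cdot\beta_t$.*

The remaining rounds are paid for by progress of the clock. For $b>0$, let
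$$H_b=\max\big\{0,\ \sup\{h_p:p\text{ has budget }B\le b\}\big\}\in[0,b].$$

**Proposition 8 (The clock advances).** *For every belief and every $b>0$,*
$$
\sum_iq_iP_iH_b-H_b\ \ge\ \frac m{32}\,\mathbf 1\{\pi\text{ is crowded and }2\bar B\le b\}-\frac{9m}{L}.
$$

The policy does not know $b$, so the analysis is free to match $b$ to the benchmark's regret.

## 6. Proofs

**Proof of Theorem 1.** We use Propositions 5–8, which are proved below. Call a round $t<T$ *early* if $\pi_t$ is crowded and $\bar B_t\le8\gamma_t$. Put
$$
\Sigma=\mathbb E\sum_{t<T}m_t,\qquad \Sigma_{\rm early}=\mathbb E\sum_{t\text{ early}}m_t .
$$
Since $m_t$ is a supermartingale, $\Sigma\le Tm_0<\infty$. Propositions 5–7 give
$$
\Sigma\le\big(4+256+32(L+1)\big)R^\circ+\Sigma_{\rm early}. \tag{4}
$$

Let $\bar\gamma_t=\max_{u\le t}\gamma_u$. For $b\in\{2^k:k\in\mathbb Z\}$, let
$$I_b=\{t<T:b/2<\bar\gamma_t\le b\}.$$
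These are disjoint intervals of rounds, and whether $t\in I_b$ is known at time $t$. An early round has $\gamma_t\ge\bar B_t/8>0$. It therefore lies in some $I_b$, where $2\bar B_t\le16b$.

Apply Proposition 8 to $H_{16b}$ and telescope over $I_b$:
$$
\frac1{32}\,\mathbb E\sum_{t\in I_b,\ t\text{ early}}m_t\le16b\,\mathbb P(\bar\gamma_{T-1}>b/2)+\frac9L\,\mathbb E\sum_{t\in I_b}m_t .
$$
The powers of two below $2x$ sum to at most $4x$. Summing over $b$ and using Proposition 5,
$$
\Sigma_{\rm early}\le32\cdot64\,\mathbb E\bar\gamma_{T-1}+\frac{288}L\Sigma\le8192R^\circ+0.48\,\Sigma .
$$
With (4), this yields $0.52\,\Sigma\le27684R^\circ$. By (1),
$$\mathcal R_T(Q;\pi)\le2\Sigma\le1.1\times10^5R^\circ.$$
A randomized policy is a mixture of deterministic ones, so the infimum of $R^\circ$ is $\mathcal R^*_{2T}(\pi)$.

It remains to check that $\mathcal R^*_{2T}\le2\mathcal R_T^*$. Simulate any $T$-round policy, and pull each arm it requests twice. Feed the simulation each arm's observations in their original order, storing any surplus. This takes $2T$ rounds and incurs exactly twice the simulated regret. ∎

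**Proof of Corollary 1.** By stationarity, (i) is Theorem 1 at the belief $\pi_\sigma$. For (ii), let $T(u)=\#\{t:\alpha_t>u\}$. The weighted regret of any policy $Q'$ equals $\int_0^\infty\mathcal R_{T(u)}(Q';\pi)\,du$. Apply Theorem 1 inside the integral, using monotone convergence when $T(u)=\infty$. ∎

**Proof of Proposition 1.** (i) Let $\theta_2=0$. Let $\theta_1=1$ with probability $p$ and $\theta_1=-p$ otherwise, and let one pull reveal $\theta_1$. Pulling arm 1 first shows that $\mathcal R^*_T\le p$. Thompson Sampling waits $(1-p)/p$ rounds on average before pulling arm 1, so its limiting regret is at least $1-p$. Let $p\to0$.

(ii) Arm 2 always pays $\theta_2$, which is uniform on $\{0,1\}$. With probability $3/4$, arm 1 always pays $1$. Otherwise it is *bad*: for an unknown $\rho\sim\mathrm{Beta}(1,3)$, it pays $1-1/\rho$ with probability $\rho$ and $1$ otherwise, so that $\theta_1=0$. Call a payment from arm 1 other than $1$ an *alarm*.

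After an alarm or a pull of arm 2, an optimal arm is known, and we call the belief resolved. Pulling arm 2 first gives $\mathcal R_T^*\le3/8$.

A bad arm gives no alarm in $n$ pulls with probability $3/(n+3)$. After $n$ such pulls, arm 1 is bad with posterior probability $p=1/(n+4)$. Then $g_1=p/2$, $g_2=(1-p)/2$, and the next pull of arm 1 gives an alarm with probability $p^2$.

Set $V=p/4$ at these beliefs and $V=0$ at resolved ones. Then $P_1V=p(1-p)/4$ and $P_2V=0$. If arm 2 is pulled with probability $x$, the squared-regret Bellman objective is
$$
\tfrac14\big(p+x(1-2p)\big)^2+\tfrac14(1-x)p(1-p).
$$
It is convex in $x$. At $x=0$ its value is $V$ and its derivative is $p(1-3p)/4>0$.

Under every policy, $V(\pi_t)\le1/(4(t+4))\to0$. Telescoping therefore shows that $V$ is the optimal value, and that an optimal policy pulls arm 1 until an alarm. Hence
$$
\mathcal R_T(Q^{\mathrm{R2}};\pi)=\sum_{t<T}\frac12\cdot\frac14\cdot\frac3{t+3}\ge\frac38\log(1+T/3).
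$$

(iii) Let the $\theta_i$ be independent and uniform on $\{0,1\}$, and put $k=\lceil\log_2K\rceil$. Let $I$ consist of the $k$ arms to which the policy gives the least probability at this posterior. Make the arms in $I$ reveal their means, and make all other observations uninformative. Take $T=\lfloor K/k\rfloor$.

Trying the arms of $I$ in order and keeping the first with mean $1$ costs at most $1+T2^{-k}\le2$. Under the given policy, the posterior at time $t$ is unchanged with probability at least $1-tk/K$. In that case every arm has $g_i=1/2-2^{-K}\ge1/4$. The policy's regret is therefore at least $T/8$. ∎

**Proof of Proposition 2.** (i) We have $\Delta_i\ge(v-\theta_i)_+\mathbf 1\{\theta^*_{-i}\ge v\}$. By independence, $g_i\ge(1-\phi(v))d_i(v)$.

(ii) We have $d_i(v)\ge y-\mu_i=g_i-m/2\ge g_i/2$.

(iii) Let $Z=\#\{i:\theta_i\ge v\}$. Then $\phi(v)=\mathbb P(Z\le1)\le2\,\mathbb E2^{-Z}\le2e^{-\mathbb EZ/2}$.

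(iv) For $i\ne\ell$, independence and $y\ge\mu_\ell$ give $a_i\le\mathbb E[(\theta_i-\theta_\ell)\mathbf 1\{\theta_i>y\}]$. All arms except at most one satisfy $\theta_i\le\theta^*_{-i}$. Hence
$$
\sum_{i\ne\ell}(\theta_i-\theta_\ell)\mathbf 1\{\theta_i>y\}\le\Delta_\ell+\sum_{i\ne\ell}(\theta^*_{-i}-\theta_\ell)\mathbf 1\{\theta_i>y\}.
$$
The variable $\theta^*_{-i}-\theta_\ell$ lies in $[0,\Delta_\ell]$ and is independent of $\theta_i$. Taking expectations proves the claim. ∎

**Proof of Proposition 3.** First let $\delta>0$. The properties of $J_i$ as a function of $c$ follow from its definition as an infimum. Put
$$f_0=\min\{c,d_i/\delta\},\qquad f_{k+1}=\min\{f_0,\ d_i/B+P_if_k\}.$$
Then $f_k$ is the optimal value over $\tau\le k$, so $f_k\downarrow J_i(c)$. This gives (2).

Since $P_id_i=d_i$, Jensen's inequality gives $P_if_0\le f_0$. If $P_if_k\le f_k$ at all beliefs, then
$$P_if_{k+1}\le\min\{P_if_0,\ d_i/B+P_iP_if_k\}\le f_{k+1}.$$
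Hence $P_iJ_i(c)\le J_i(c)$. All these statements pass to $\delta=0$ by monotone convergence. The Lipschitz property also gives $\Psi(v,B,0)=\lim_{\delta\downarrow0}\Psi(v,B,\delta)$.

For (ii), write
$$c_{K+1}=8,\qquad c_i=J_i(c_{i+1}),\qquad\text{so that}\quad \Psi=c_1\le c_2\le\dots\le c_{K+1}. \tag{5}$$
A pull of arm $i$ changes neither $c_{i+1}$ nor the concave nondecreasing map $J_1\circ\dots\circ J_{i-1}$. Jensen's inequality gives $P_i\Psi\le\Psi$. The bound on $P_iN$ follows from (2) with $c=1$, and is trivial for $\delta=0$.

For (iii), monotonicity follows from the definition, and the limit follows by taking $\tau=0$. Continuity holds because, for $\delta<\delta'$ and $d\ge0$,
$$0\le\min\{1,d/\delta\}-\min\{1,d/\delta'\}\le1-\delta/\delta'.$$

For (iv), the hypothesis forces $\delta>0$. Concavity gives $J_i(c)\le cJ_i(1)=c(1-n_i)$ for $c\ge1$. If $\Psi>1$, then every $c_i$ exceeds $1$. So $\Psi\le8\prod_i(1-n_i)\le8e^{-3}<1$, a contradiction. ∎

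**Proof of Proposition 4.** Let $v_0=\inf\{v:M(v)\le12\}$. Then
$$M(v_0)\le12\le\sum_i\mathbb P(\theta_i\ge v_0).$$
Crowdedness gives $v_0>y$, and Proposition 2(iii) gives $4\phi(v_0)\le8e^{-6}<0.02$.

We first show that
$$
\text{for every }B>0\text{ there is }\delta\ge0\text{ with }\hat F(v_0,B,\delta)\le1/5. \tag{6}
$$
Since $K\ge L$, Proposition 3(iii) leaves two cases. Either $N(v_0,B,\delta)=3$ for some $\delta>0$, or $N(v_0,B,\delta)>3$ for all $\delta>0$. In the second case take $\delta=0$. In both cases $N\le3$, and $\Psi\le1$ by Proposition 3(iv), passing to the limit if $\delta=0$. Hence $\hat F\le0.02+15/L+1/8<1/5$.

(i) By Proposition 2(ii), $s(v_0)\ge m/2$. At level $v_0$, budget $m/2$, and tolerance $s(v_0)$, all three terms in (2) with $c=1$ are at least $1$. So $N(v_0,m/2,s(v_0))=0$, and
$$F(v_0,m/2,s(v_0))\le0.02+12/L+1/8<1/5.$$
Together with (6) at $B=m$, this gives a plan of value at least $3m/5$.

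(ii) If $h_p>0$, both penalties are below $1$. Thus $M(v)$ and $M(v')$ are below $L\le M(y)$, so $v,v'>y$. Also $\phi(v')<1/4$, so $v'\le\bar v$. Since $s(v')\ge m/2$ and $s(v')/(8\delta')<1$, we have $\delta'>m/16$. By monotonicity,
$$N(\bar v,B/2,m/16)\le N(v',B/2,\delta')<L,$$
and therefore $B/2\le\bar B$.

(iii) By (i), $h_p>0$, so $\Psi=\Psi(v,B,\delta)<8$. In (5), let $j$ be the first index with $c_j<c_{j+1}$. Then $\Psi=c_j$, and (2) leaves two possibilities.

Suppose $c_j=d_j(v)/B+P_jJ_j(c_{j+1})$. After a pull of arm $j$, the new value of $\Psi$ is at most the new value of $c_j$. This proves (3).

Suppose instead that $c_j=d_j(v)/\delta$. Then $s(v)/\delta\le\Psi$, so $F(v,B,\delta)\le\hat F(v,B,\delta)$. Replacing the search in $p$ by the one from (6) raises its value by at most $m/L$. Hence
$$F(v,B,\delta)\le\hat F(v,B,\delta)\le\frac15+\frac m{LB}.$$
Now form a plan with budget $2B$, using $(v,\delta)$ as its witness and (6) for its search. Since $B\ge h_p\ge H-m/L$,
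$$
H\ge\frac{6B}5-\frac{2m}L\ge\frac65\Big(H-\frac mL\Big)-\frac{2m}L .
$$
As $H$ is finite, this gives $H\le16m/L$, contradicting (i). ∎

**Proof of Proposition 5.** Let $k_i$ be the number of benchmark pulls of arm $i$, so that $R^\circ=\mathbb E\sum_ik_i\Delta_i$.

Given the history, $A_t$ is independent of the arms. Thus $q_t\cdot\beta_t=\mathbb E_t[\Delta_{A_t}\mathbf 1\{A_t\in S_t\}]$. The policy $Q$ pulls arm $i$ at most $k_i$ times while $i\in S_t$, which gives the first bound.

At least $T$ pulls are outstanding, so $T\min_{i\in S_t}\Delta_i\le\sum_ik_i\Delta_i$. This gives the second bound.

The event $\{k_i>j\}$ is determined by $Y_{i,1},\dots,Y_{i,j}$ and $(\xi_k)_{k\ne i}$. Given these variables, the mean of $\Delta_i=(\theta^*_{-i}-\theta_i)_+$ is $D_{i,j}(\theta^*_{-i})$. Hence $\mathbb EX=R^\circ$. If $\gamma_t>x$, then $\mathbb P_t(X>x)>1/4$. Doob's maximal inequality gives
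$$\mathbb P\big(\max_{t<T}\gamma_t>x\big)\le4\,\mathbb P(X>x).$$
Integrating over $x\ge0$ gives the third bound. ∎

**Proof of Proposition 6.** Condition on the history of $Q$ and drop the subscript $t$. List the arms of $S$ as $i_1,\dots,i_\kappa$, in the order of their first outstanding pulls. Let $\mathcal G_k$ reveal the first $\min(k,\kappa)$ listed arms completely, including their means and observation sequences.

Given $\mathcal G_k$, we can simulate the benchmark until it finishes or requests an outstanding pull of an unrevealed arm. So $\mathcal G_k$ determines whether $\kappa=k$ and, if $\kappa>k$, the identity of $i_{k+1}$. Given $\mathcal G_k$, the unrevealed arms keep their product law.

Let $\sigma$ be the first $k\ge0$ at which one of the following holds:

1. $\mathbb E[\Delta_\ell\mid\mathcal G_k]\le m/4$;
2. $k<\kappa$ and $i_{k+1}=\ell$;
3. $k=\kappa$.

Partition the sample space into $E_1,E_2,E_3$ according to the first condition in this list that holds at $\sigma$. Then
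$$\mathbb E[\Delta_\ell\mathbf 1_{E_1}]\le m/4,\qquad \mathbb E[\Delta_\ell\mathbf 1_{E_2}]\le\beta_\ell.$$
On $E_3$ we have $S=\{i_1,\dots,i_\sigma\}$, so
$$
\Delta_\ell\le\min_{i\in S}\Delta_i+(y-\theta_\ell)+\sum_{k=1}^{\sigma}(\theta_{i_k}-y)_+ .
$$
The leader is unrevealed at $\sigma$, so $\mathbb E[(y-\theta_\ell)\mathbf 1_{E_3}]=\frac m2\mathbb P(E_3)\le m/2$.

Put $p_i=\mathbb P(i\in\{i_1,\dots,i_\sigma\})$. Each arm is selected before it is revealed, so the last sum has expectation $\sum_{i\ne\ell}p_ia_i$. Adding the three cases,
$$
m/4\le e+\beta_\ell+\sum_{i\ne\ell}p_ia_i. \tag{7}
$$

On the $\mathcal G_k$-measurable event $\{k<\sigma,\ i_{k+1}=i\}$, both $i$ and $\ell$ are unrevealed. There,
$$
\mathbb E[\Delta_i\mid\mathcal G_k]=\mathbb E[\Delta_\ell\mid\mathcal G_k]+\mu_\ell-\mu_i\ge m/4+g_i-m\ge g_i/4 .
$$
Summing over $k$ gives $\beta_i\ge p_ig_i/4$.

By Proposition 2(iv) and step 2 of the algorithm, $a_i/g_i\le2(L+1)q_i$ for $i\ne\ell$. Also $q_\ell\ge1/2$. The right side of (7) is therefore at most $e+8(L+1)\,q\cdot\beta$. ∎

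**Proof of Proposition 7.** Again condition on the history and drop $t$. We may assume that $m\ge64\gamma/T$. Put $\delta=m/16$, so that $\gamma/(T\delta)\le1/4$, and fix $B\in(8\gamma,\bar B)$.

Consider a search that follows the benchmark. Just before each outstanding pull $(i,j)$, it inspects $D=D_{i,j}(\bar v)$ and acts as follows.

- If $D\le\gamma/T$, it accepts arm $i$ and stops.
- Otherwise, if charging $D$ would bring its total charge above $\gamma$, it stops.
- Otherwise, it charges $D$ to arm $i$ and makes the pull.

With probability at least $1/2$, both $X\le\gamma$ and $\theta_{(2)}\ge\bar v$. On that event, $\theta^*_{-i}\ge\bar v$ for every $i$, so the values $D_{i,j}(\bar v)$ over all outstanding pulls sum to at most $\gamma$. There are at least $T$ such pulls. The search therefore accepts an arm on this event.

Let $Z_i$ be the acceptance payoff of arm $i$ minus $1/B$ times its total charge. The acceptance payoff is $1-D/\delta$ if $i$ is accepted, and $0$ otherwise. Then
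$$
\sum_i\mathbb EZ_i\ge\frac12\cdot\frac34-\frac\gamma B\ge\frac14 .
$$

Now condition also on $(\xi_k)_{k\ne i}$. This determines whether $i\in S$, and $Z_i=0$ if $i\notin S$. The number $\tau$ of outstanding pulls of $i$ made by the search is a bounded stopping time of that arm's unread observations. Moreover,
$$
Z_i\le1-\min\{1,d_{i,\tau}(\bar v)/\delta\}-\frac1B\sum_{j<\tau}d_{i,j}(\bar v).
$$
By independence, the conditional mean of the right side is at most $n_i(\bar v,B,\delta)\le\bar n_i$. Consequently,
$$
\sum_i\bar n_i\,\mathbb P(i\in S)\ge1/4. \tag{8}
$$

The event $\{i\in S,\ \theta^*_{-i}\ge y\}$ is independent of $\theta_i$. By Proposition 2(ii),
$$
\beta_i\ge d_i(y)\,\mathbb P(i\in S,\ \theta^*_{-i}\ge y)\ge\frac{g_i}2\big(\mathbb P(i\in S)-\phi(y)\big).
$$
Crowdedness and Proposition 2(iii) give $\phi(y)\le2e^{-L/2}$. Since $q_i\ge\bar n_im/(2Lg_i)$ and $\sum_i\bar n_i\le L$, inequality (8) yields
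$$
q\cdot\beta\ge\frac m{4L}\Big(\frac14-2Le^{-L/2}\Big)\ge\frac m{20L}.\qquad∎
$$

**Proof of Proposition 8.** Take any plan with $h_p>0$ at the current belief, and keep its five parameters fixed. Both $\phi(v)$ and $\phi(v')$ are below $1/4$. By Proposition 2(i), $d_i(v)$ and $d_i(v')$ are at most $4g_i/3$.

The terms of $h_p$ involving $\phi$ and $M$ are martingales. The term $s(v')/\delta'$ does not increase in expectation. This includes the case $\delta'=0$, where $s(v')$ is zero and remains zero. By Proposition 3(ii),
$$
P_ih_p-h_p\ge-\frac{2d_i(v')+d_i(v)}L+\frac B8(\Psi-P_i\Psi)\ge-\frac{4g_i}L+\frac B8(\Psi-P_i\Psi), \tag{9}
$$
where $\Psi=\Psi(v,B,\delta)$ and the last term is nonnegative.

Average (9) over $q$ and use (1). Every plan with $h_p>0$ and $B\le b$ satisfies
$$\sum_iq_iP_iH_b\ge\sum_iq_iP_ih_p\ge h_p-8m/L.$$
The left side is also nonnegative. Taking the supremum over these plans gives $\sum_iq_iP_iH_b\ge H_b-8m/L$ at every belief.

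Now suppose the belief is crowded and $2\bar B\le b$. By Proposition 4, $H_b=H$, and the plan $p$ selected by the algorithm has $h_p>0$, $B\le b$, and $v>y$. The selected arm $j$ has $q_j\ge m/(2g_j)$. By (3) and Proposition 2(ii),
$$
q_j\,\frac B8(\Psi-P_j\Psi)\ge\frac m{2g_j}\cdot\frac{d_j(v)}8\ge\frac m{32}.
$$
Keeping this term in (9), we obtain
$$
\sum_iq_iP_iH_b\ge h_p-\frac{8m}L+\frac m{32}\ge H_b-\frac{9m}L+\frac m{32}.\qquad∎
$$
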